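# Stability Analysis of the Newton-Raphson Controller with a Retrained Predictor for Flat Systems of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton-Raphson Controller steers a prediction of the plant output to a reference. With the standard flat predictor it is unstable for chains of five or more integrators, and when it is stable, only the prediction is guaranteed to track. We study what happens when the predictor is repeatedly moved toward the future outputs that its own closed loop produces. We consider the drift-compensated controller and plants that are globally equivalent to chains of integrators. The initial predictor is affine in the flat coordinates of each chain, has a positive input coefficient, and need not be stabilizing. For every order, every controller speed and all but countably many horizons $T$, we prove that retraining with a sufficiently small learning rate makes the loop globally stable, and we determine the asymptotics of its poles. If a bounded reference of bandwidth below $\pi/(2T)$ is repeated in every round, the asymptotic tracking error of the actual output tends to zero geometrically. At the frequency $\pi/(2T)$ the learning is unstable. The proof rests on conservation laws that linearize the continuous limit of retraining exactly.

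## I. Introduction

The Newton-Raphson Controller of Wardi et al. [2] predicts the output $T$ seconds ahead and adjusts the input, through a continuous Newton flow, until the prediction equals the reference. Niu, Wardi and Abdallah [1] analyzed it for a class of differentially flat systems [3], with a predictor that holds the flat input fixed. Sabry and Notomista [4] continued this analysis.

Two limitations appear in these works. First, their stability criteria hold only for integrator chains of order at most four. Second, it is the prediction that tracks the reference, while the actual output inherits the prediction error [2, Sec. 3.2.1]. In both cases the predictor assumes a frozen input, although the controller keeps changing it.

A natural remedy is to learn the predictor from data, and a neural-network predictor has been tested by simulation in [5]. To remove the mismatch, however, the data must come from the closed loop. Every update of the predictor then changes the controller, and with it the quantity being predicted. A known chain can of course be stabilized by gains chosen by hand, as suggested in [4]. The question here is whether correcting the predictions is enough by itself, with no cost function, no target poles and no stabilizing initial controller.

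We answer this question for plants that are globally equivalent to integrator chains, under the drift-compensated controller of [2]. The initial predictor is affine in the coordinates of each chain, with a positive input coefficient. For a horizon outside a countable set and a sufficiently small learning rate $\eta$, the analysis gives three results.

- In the continuous limit of retraining, the poles of a chain of order $p$ obey $p-1$ conservation laws, and one further quantity grows linearly. This flow exists for all time (Proposition 1).
- After $k$ rounds, the $p$ poles set by the predictor lie at $-T^{-1}(\log(\eta k)+p\log\log k)$, up to convergent offsets. Hence the loop becomes globally stable for every order (Proposition 2).
- For a repeated bounded reference of bandwidth below $\pi/(2T)$, the asymptotic error of the actual output tends to zero geometrically in $k$ (Proposition 3).

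Corollaries treat noisy data over finitely many rounds and, locally, unknown single-input plants of full relative degree.

Adapting a predictor inside its own loop goes back to self-tuning control [6]. The closest scheme we know is MUSMAR [7], which identifies multistep predictors in closed loop in order to minimize a quadratic cost. Our passage to a continuous limit follows the ODE method [8]. In machine learning, feedback of this kind is called performative prediction, and the basic convergence theorem obtains a fixed point by contraction [9]. Our iteration has no fixed point. Stabilizing gains can also be learned from an unstable start by solving a sequence of discounted optimal control problems [10]; the rule studied here only fits outputs.

Several ideas in the proofs are borrowed. The equation for the poles is a continuous Weierstrass-Durand-Kerner iteration [11], applied to a function without zeros. We linearize it in the way that the Abel map linearizes the Dubrovin equations [12]. Lemma 4 is an estimate of Turán type [13], and the frequency condition is of the kind familiar from iterative learning control [14].

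## II. Newton-Raphson Control with a Retrained Predictor

Consider the system

$$\dot x=f(x,u),\qquad y=h(x),\tag{1}$$

with $x\in\mathbb R^N$ and $u,y\in\mathbb R^M$. Fix a horizon $T>0$ and a speed $\alpha>0$, and let $g(x,u,t)$ be a predictor of $y(t+T)$. We use the enhanced controller of [2, Eq. (32)], written for a time-dependent predictor:

$$\dot u=\Big(\frac{\partial g}{\partial u}\Big)^{-1}\Big(\alpha\big(r(t+T)-g\big)+\dot r(t+T)-\frac{\partial g}{\partial x}f-\frac{\partial g}{\partial t}\Big).\tag{2}$$

Equivalently, $u(t)$ follows the solution of

$$g(x(t),u(t),t)=r(t+T)+e^{-\alpha(t-t_0)}w_0,\tag{3}$$

where $w_0$ is the initial mismatch. Form (3) does not involve $f$. For $w_0=0$ it is the Statical Newton-Raphson Controller of [1]. The Dynamical controller of [1] omits the last three terms of (2) and is not treated here.

**Definition 1** (*Retraining*): Let $(\mathcal Pg)(x,u,t)$ be the output at time $t+T$ of the loop (1)-(2), started from $(x,u)$ at time $t$. Retraining with learning rate $\eta\in(0,1)$ is the iteration

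$$g_{k+1}=(1-\eta)g_k+\eta\,\mathcal Pg_k.\tag{4}$$

The reference is the same in every round. Except in Corollary 3, the outcomes $\mathcal Pg_k$ are taken to be known exactly.

**Assumption 1**: There is a smooth diffeomorphism $(z,v)=(\Phi(x),\Gamma(x,u))$ of $\mathbb R^{N+M}$, fixing the origin, which transforms (1) into the chains $y_i^{(p_i)}=v_i$, $i=1,\dots,M$. The flat state $z$ consists of the derivatives $y_i^{(j)}$, $0\le j<p_i$.

Write $D=d/dt$. For $\Omega\ge0$, let $\mathcal B_\Omega$ be the space of bounded continuous functions on $\mathbb R$ whose Fourier transform is supported in $[-\Omega,\Omega]$, with the supremum norm. By Bernstein's inequality [15], $D$ is an operator of norm at most $\Omega$ on $\mathcal B_\Omega$, and $e^{TD}$ is the shift by $T$.

**Assumption 2**: Each $r_i$ belongs to $\mathcal B_\Omega$. The $i$-th component of the initial predictor has the form

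$$a_i(D)y_i+\beta_i(t),\tag{5}$$

where $\beta_i\in\mathcal B_\Omega$ and $a_i$ is a real polynomial of degree $p_i$ with positive leading coefficient. The derivatives in (5) stand for the corresponding coordinates of $(z,v)$.

The flat predictor of [1] is the case $a_i(s)=\sum_{j\le p_i}(Ts)^j/j!$, $\beta_i=0$. Output regulation is the case $r=\beta=0$. The chains do not interact, so we drop the index $i$ and use subscripts on $a$ and $\beta$ for the round.

By the *remainder* of an entire function modulo a polynomial $q$, we mean the polynomial of degree less than $\deg q$ that interpolates it at the roots of $q$, with multiplicities.

**Lemma 1**: Under Assumptions 1 and 2, if $g=a(D)y+\beta$, then $\mathcal Pg=\pi_a(D)y+\beta^+$. Here $\pi_a$ is the remainder of $e^{sT}$ modulo $(s+\alpha)a(s)$, and $\beta^+\in\mathcal B_\Omega$. If $r=\beta=0$, then $\beta^+=0$.

**Proof**: Put $\xi=e^{TD}r-\beta$. By (3), the loop is

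$$(D+\alpha)a(D)y=(D+\alpha)\xi,\tag{6}$$

a linear equation with state $(y,\dots,y^{(p)})$. Its homogeneous solutions satisfy $y(t+T)=\pi_a(D)y(t)$, by the interpolation property. Let $\psi$ be the impulse response of $1/((s+\alpha)a(s))$. Variation of constants adds the term

$$\beta^+(t)=\int_0^T\psi(T-t')\,(\dot\xi+\alpha\xi)(t+t')\,dt',$$

which lies in $\mathcal B_\Omega$. $\blacksquare$

Thus the poles of the loop are $-\alpha$ and the roots of $a$. As long as the leading coefficient stays positive,

$$a_{k+1}=(1-\eta)a_k+\eta\,\pi_{a_k}.\tag{7}$$

At a root $\lambda$ of $a$ we have $\pi_a(\lambda)=e^{\lambda T}\ne0$. Hence no predictor of the form (5) is exact for its own loop, and (7) has no fixed point.

**Definition 2** (*Exceptional horizon*): For a nonzero polynomial $q$, let $\Theta_q(T)=\sum e^{-T\lambda}$, summed over the roots of $q$ with multiplicities. A horizon $T>0$ is *exceptional* for a polynomial $a$ of degree $p$ if there is a real monic polynomial $n$ of degree $d$, $0\le d\le p-2$, such that

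$$\Theta_n^{(j)}(T)=\Theta_a^{(j)}(T),\qquad j=0,\dots,d.\tag{8}$$

For $p=1$ no horizon is exceptional. For $p=2$ the condition is $\Theta_a(T)=0$. Lemma 3 shows that the exceptional horizons always form an at most countable set.

## III. Stability Analysis for the Retraining Flow

We first remove $T$ and $\alpha$ from (7). Let $\mathcal M_p$ be the affine space of real monic polynomials of degree $p$, and write

$$b(s):=e^{\alpha T}a(s/T-\alpha)=\ell\,m(s),\qquad \ell>0,\quad m\in\mathcal M_p.\tag{9}$$

The roots $\lambda_i$ of $a$ become the roots $\sigma_i=T(\lambda_i+\alpha)$ of $m$.

Let $R(m)$ be the remainder of $e^s$ modulo $m$. The remainder modulo $s\,m(s)$ is $R(m)+H(m)m$ for a real number $H(m)$. Both $R$ and $H$ are analytic on $\mathcal M_p$, by Hermite's integral formula. Eqn. (7) becomes

$$b_{k+1}=(1-\eta)b_k+\eta\big(R(m_k)+H(m_k)m_k\big),\tag{10}$$

that is,

$$\ell_{k+1}=(1-\eta)\ell_k+\eta H(m_k),\qquad m_{k+1}=m_k+\frac{\eta}{\ell_{k+1}}R(m_k).\tag{11}$$

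Each round is therefore an Euler step of the *retraining flow*

$$\frac{dm}{d\tau}=R(m),\tag{12}$$

under which a simple root moves according to

$$\frac{d\sigma}{d\tau}=-\frac{e^{\sigma}}{m'(\sigma)}.\tag{13}$$

For a polynomial $\varphi$, define

$$S_m[\varphi]:=\sum_{m(\sigma)=0}\varphi(\sigma)e^{-\sigma},$$

counting multiplicities. Call $m\in\mathcal M_p$ *degenerate* if there is $n\in\mathcal M_d$, $0\le d\le p-2$, such that $S_m$ and $S_n$ agree on all polynomials of degree at most $d$.

**Proposition 1**: If $m_0\in\mathcal M_p$ is not degenerate, the solution $m_\tau$ of (12) exists for all $\tau\ge0$. Its roots can be labeled so that

$$\sigma_i(\tau)+\log\tau\to\mu_i,\qquad\text{where}\quad\prod_{j\ne i}(\mu_i-\mu_j)=e^{\mu_i},\quad i=1,\dots,p.\tag{14}$$

We prepare the proof with four lemmas. The first one linearizes the flow. Let $e_p$ be the last basis vector of $\mathbb R^p$, and define the nilpotent matrix $J$ by $(JF)_j=jF_{j-1}$, $j=0,\dots,p-1$.

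**Lemma 2**: The map $F(m)=(S_m[1],S_m[s],\dots,S_m[s^{p-1}])$ from $\mathcal M_p$ to $\mathbb R^p$ is analytic, and its differential $dF(m)$ is invertible everywhere. Moreover,

$$dF(m)\,R(m)=e_p,\qquad dF(m)(-m')=(J-I)F(m).\tag{15}$$

**Proof**: On a circle enclosing the roots, $S_m[\varphi]=\frac1{2\pi i}\oint\varphi e^{-s}m'/m\,ds$, which is analytic in $m$. The derivative of $m'/m$ in a direction $q$, $\deg q<p$, is $(q/m)'$. After integration by parts, the derivative of $S_m[\varphi]$ is

$$\frac1{2\pi i}\oint(\varphi-\varphi')\,\frac{e^{-s}q}{m}\,ds.\tag{16}$$

As $\varphi$ ranges over the polynomials of degree less than $p$, so does $\varphi-\varphi'$. If (16) vanishes for all of them, then $e^{-s}q/m$ has no poles, so $q=0$. This proves invertibility.

For $q=R(m)$, the function $e^{-s}q/m-1/m$ is entire. Then (16) equals $\frac1{2\pi i}\oint(\varphi-\varphi')/m\,ds$, which is the coefficient of $s^{p-1}$ in $\varphi$. This gives the first identity.

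The direction $-m'$ moves all roots to the right at unit speed, and $(s^je^{-s})'=(js^{j-1}-s^j)e^{-s}$. This gives the second. $\blacksquare$

Put $c:=S_{m_0}$, and let $\varphi_{p-1}$ be the coefficient of $s^{p-1}$ in $\varphi$. By (15), as long as the flow exists,

$$S_{m_\tau}[\varphi]=c[\varphi]+\tau\,\varphi_{p-1},\qquad\deg\varphi<p.\tag{17}$$

In particular, $\sum_i\sigma_i^je^{-\sigma_i}$ is conserved for $j=0,\dots,p-2$. These laws do not by themselves prevent a finite-time escape, since a root far to the right contributes almost nothing to them.

**Lemma 3**: The horizon $T$ is exceptional for $a$ if and only if the polynomial $m$ in (9) is degenerate. Every $a$ has at most countably many exceptional horizons.

**Proof**: We have $S_m[(s-\alpha T)^j]=e^{-\alpha T}(-T)^j\Theta_a^{(j)}(T)$. The same identity holds for $n$ and its transform under (9), which gives the first claim.

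For $d=0$, (8) says that $T$ is a zero of the entire function $\Theta_a$. Since $\Theta_a(0)=p$, these zeros are isolated.

Let $d\ge1$, and consider the equations $j=0,\dots,d-1$ of (8). By Lemma 2 in degree $d$, their Jacobian with respect to $n$ is invertible for $T>0$. Their solution set is therefore covered by countably many analytic graphs $T\mapsto n_T$ over intervals. On each graph, the remaining equation $j=d$ holds either at isolated points or identically.

Suppose it holds identically. Differentiate equation $j<d$ along the graph and subtract equation $j+1$. The result is that the Jacobian annihilates $dn_T/dT$, so $n_T$ is a constant polynomial $n$. Then $\Theta_n=\Theta_a$ on an interval, hence everywhere. At $T=0$ this gives $d=p$, a contradiction. $\blacksquare$

In the next two lemmas, $\tau\ge0$ is any time at which the flow exists. We write $\Lambda(\tau)$ for the largest modulus of a root of $m_\tau$, and $\|\varphi\|$ for the sum of the moduli of the coefficients of $\varphi$. Constants depend only on $m_0$.

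**Lemma 4**: Every root $\sigma$ of $m_\tau$ satisfies

$$e^{-\operatorname{Re}\sigma}\le C(1+\tau)(1+\Lambda)^{p-1}.$$

**Proof**: Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)^pe^\varepsilon\le3/2$. One of the $p$ annuli $\varepsilon^{j+1}<|s-\sigma|\le\varepsilon^j$, $0\le j<p$, contains no root. For that $j$, let

$$\varphi(s)=\prod_{|\sigma_i-\sigma|>\varepsilon^j}\frac{s-\sigma_i}{\sigma-\sigma_i}.$$

This polynomial vanishes at the outer roots. At every inner root $\sigma_l$, each factor is within $\varepsilon$ of $1$, so $|\varphi(\sigma_l)e^{\sigma-\sigma_l}-1|\le1/2$. Hence $|S_{m_\tau}[\varphi]|\ge\frac12e^{-\operatorname{Re}\sigma}$.

On the other hand, $\deg\varphi<p$ and $\|\varphi\|\le C(1+\Lambda)^{p-1}$. The claim follows from (17). $\blacksquare$

The next lemma is the only place where nondegeneracy is used.

**Lemma 5**: Let $m_0$ be nondegenerate. There are $\delta,\Lambda_0>0$ with the following property. If $m_\tau=(s-\sigma)(s-\bar\sigma)q$ with $|\sigma|\ge\Lambda_0$, then the real numbers $U=S_{m_\tau}[sq]$ and $V=S_{m_\tau}[q]$ satisfy

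$$|U|+|V|\ge\delta(1+\tau).\tag{18}$$

The case of a multiple real root $\sigma$ is included.

**Proof**: Otherwise there are sequences $\tau_j,\sigma_j,q_j$ with $|\sigma_j|\to\infty$ and $|U_j|+|V_j|=o(1+\tau_j)$. Since $q_j$ is monic of degree $p-2$, (17) gives

$$U_j=\tau_j+c[sq_j],\qquad V_j=c[q_j].$$

As $\|q_j\|\ge1$, the first equation shows that $1+\tau_j=O(\|q_j\|)$. The second then gives $c[q_j]=o(\|q_j\|)$.

Pass to a subsequence along which every root of $q_j$ either converges or tends to infinity. Factor $q_j=n_jw_j$ into real monic polynomials, where $n_j$ carries the convergent roots. Then $n_j\to n\in\mathcal M_d$ for some $d\le p-2$, and $w_j/w_j(0)\to1$ coefficientwise. Hence $q_j/w_j(0)\to n$, and the two estimates above yield

$$c[n]=0,\qquad 1+\tau_j=O(|w_j(0)|).$$

Let $G_j=(s-\sigma_j)(s-\bar\sigma_j)w_j$, so that $m_{\tau_j}=n_jG_j$. Then $G_j/G_j(0)\to1$. Since $|G_j(0)|=|\sigma_j|^2|w_j(0)|$, we also have $\tau_j/G_j(0)\to0$.

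For $0\le l<d$, the polynomial $\varphi=s^lG_j/G_j(0)$ has degree less than $p$ and vanishes at the roots of $G_j$. By (17),

$$S_{n_j}[\varphi]=S_{m_{\tau_j}}[\varphi]=c[\varphi]+O\big(\tau_j/|G_j(0)|\big).$$

In the limit, $S_n[s^l]=c[s^l]$ for all $l<d$. Also $S_n[n]=0=c[n]$. Thus $S_n$ and $c$ agree up to degree $d$, so $m_0$ is degenerate, a contradiction. $\blacksquare$

**Proof of Proposition 1**: For a root $\sigma$ of $m_\tau$, put

$$W(\sigma):=S_{m_\tau}\Big[\frac{m_\tau(s)}{s-\sigma}\Big]=e^{-\sigma}m_\tau'(\sigma).$$

If $W(\sigma)\ne0$, the root is simple, and $d\sigma/d\tau=-1/W(\sigma)$ by (13).

We first bound $\Lambda$. Take $\delta,\Lambda_0$ from Lemma 5, which is vacuous for $p=1$. Choose $K\ge6/\delta$ so large that $\Lambda>K\log(2+\tau)$ implies $\Lambda\ge\max(2,\Lambda_0)$ and

$$e^{\Lambda/2}>C(1+\tau)(1+\Lambda)^{p-1},\qquad 2(1+\Lambda)(2\Lambda)^{p-2}e^{-\Lambda/2}<\delta.\tag{19}$$

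Consider a time with $\Lambda>K\log(2+\tau)$, and a root $\sigma$ of modulus $\Lambda$. By Lemma 4 and (19), $\operatorname{Re}\sigma>-\Lambda/2$. Three cases remain.

1. *The root is real and simple.* Then $\sigma=\Lambda$ is the largest real root, so $m_\tau'(\sigma)>0$. By (13), $|\sigma|$ is decreasing.

2. *The root is nonreal or multiple, and $\operatorname{Re}\sigma\ge\Lambda/2$.* Factor $m_\tau$ as in Lemma 5. Only the pair $\sigma,\bar\sigma$ contributes to $U$ and $V$, and $|q(\sigma)|\le(2\Lambda)^{p-2}$. So $|U|+|V|<\delta$ by (19), contradicting (18). This case cannot occur.

3. *$|\operatorname{Re}\sigma|<\Lambda/2$.* Then $|\operatorname{Im}\sigma|\ge\Lambda/2\ge1$ and $W(\sigma)=U-\bar\sigma V$. The imaginary parts of $W$ and $W/\bar\sigma$ give $|W|\ge|V|$ and $|W|\ge|U|/2$. By (18), $|W|\ge\delta(1+\tau)/3$. The root is simple, and its speed is at most $3/(\delta(1+\tau))\le K/(2+\tau)$.

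Hence the continuous function $\Lambda(\tau)-K\log(2+\tau)$ has a nonpositive right derivative wherever it is positive. It follows that

$$\Lambda(\tau)\le\Lambda(0)+K\log(2+\tau).\tag{20}$$

The coefficients of $m_\tau$ are thus bounded on bounded intervals, and the solution exists for all $\tau\ge0$.

Now we find the limit. By (17) and (20), every root satisfies $W(\sigma_i)=\tau+O(\log^{p-1}\tau)$ as $\tau\to\infty$. All roots are therefore eventually simple, and

$$\frac{d\sigma_i}{d\tau}=-\frac1\tau+O\Big(\frac{\log^{p-1}\tau}{\tau^2}\Big).$$

The error term is integrable, so $\sigma_i+\log\tau$ has a limit $\mu_i$. Finally, $e^{-\sigma_i}m_\tau'(\sigma_i)/\tau\to1$ gives the equations in (14). $\blacksquare$

The hypothesis of Proposition 1 cannot be dropped. For $p=2$, the roots $\kappa\pm3\pi i/2$ form a degenerate polynomial. Eqn. (13) then reads $d\kappa/d\tau=e^\kappa/(3\pi)$, and the roots escape to the right in finite time.

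## IV. Stability Analysis for the Retrained Newton-Raphson Controller

We now return to the iteration (4), with a fixed learning rate and infinitely many rounds.

**Proposition 2**: Let Assumptions 1 and 2 hold, let $\alpha>0$, and let $T$ be non-exceptional for the initial polynomial of each chain. There is $\eta_0>0$, depending only on these polynomials, $T$ and $\alpha$, such that for $0<\eta<\eta_0$ the following hold in each chain.

1. Every $a_k$ has degree $p$ and a positive leading coefficient, so all rounds are well defined.
2. With $\mu_i$ from Proposition 1, the roots of $a_k$ satisfy, as $k\to\infty$,
$$T\lambda_i(k)=\mu_i-\alpha T-\log(\eta k)-p\log\log k+o(1).\tag{21}$$
3. The polynomials $a_k$ converge coefficientwise to the constant $e^{-\alpha T}$.

In particular, for output regulation, the origin of (1)-(2) is globally asymptotically stable in every sufficiently late round.

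**Proof**: We follow the flow for a finite time, and then use a contraction in a frame that moves with the poles.

*Step 1: the moving frame.* Write $m(s)=n(s+L)$, so that the roots of $n$ are $\sigma_i+L$. Then

$$R(m)(s)=e^{-L}R(n)(s+L).\tag{22}$$

Interpolation at $s=0$ gives $R(m)(0)+H(m)m(0)=1$. Hence, uniformly for $n$ in a bounded subset of $\mathcal M_p$,

$$m(0)\sim L^p,\qquad H(m)\sim L^{-p}\qquad(L\to\infty).\tag{23}$$

Along the flow we take $L=\log\tau$. By Proposition 1, $n$ then converges to $n_*=\prod_i(s-\mu_i)$.

*Step 2: the continuous limit.* Iteration (10) is the Euler scheme, with step $\eta$, for

$$\frac{db}{d\theta}=R(m)+H(m)m-b.\tag{24}$$

This vector field is smooth on the open set $\ell>0$. Let $\chi(\tau)$ solve the linear equation $\chi'=1-H(m_\tau)\chi$, $\chi(0)=1/\ell_0$. It is positive for all $\tau\ge0$. Differentiation shows that $b=m_\tau/\chi(\tau)$ solves (24) in the time $\theta(\tau)=\int_0^\tau d\tau'/\chi(\tau')$.

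By (23), $H(m_\tau)>0$ for large $\tau$. So $\chi(\tau)\le C+\tau$, and $\theta(\tau)\to\infty$. The constant coefficient of $b$ satisfies $d\,b(0)/d\theta=1-b(0)$ and tends to $1$. By (23), $\ell\sim L^{-p}$.

*Step 3: an invariant ball.* Let $X(n)=R(n)-n'$. By (14), the $\mu_i$ are distinct and $n_*'$ interpolates $e^s$ at them, so $X(n_*)=0$. By (15),

$$dF(n)X(n)=e_p+(J-I)F(n).$$

Hence $dX(n_*)$ is similar to $J-I$, whose eigenvalues all equal $-1$. A quadratic Lyapunov function provides an inner product, a closed ball $\mathcal U$ centered at $n_*$, and $c_1>0$, such that

$$\langle X(n),n-n_*\rangle\le-2c_1|n-n_*|^2,\qquad n\in\mathcal U.$$

Define $\Psi_\varepsilon(n)(s):=(n+\varepsilon R(n))(s-\log(1+\varepsilon))$. Uniformly on $\mathcal U$, we have $\Psi_\varepsilon(n)=n+\varepsilon X(n)+O(\varepsilon^2)$. So there is $\varepsilon_0>0$ such that

$$|\Psi_\varepsilon(n)-n_*|\le(1-c_1\varepsilon)|n-n_*|+C\varepsilon^2,\qquad n\in\mathcal U,\quad 0<\varepsilon\le\varepsilon_0.\tag{25}$$

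After reducing $\varepsilon_0$, all these maps send $\mathcal U$ into itself.

*Step 4: entering the ball.* By Steps 1 and 2, we can choose $\bar\tau>1$ with two properties.

- (a) At $\bar\tau$, with $L=\log\bar\tau$, the solution of (24) has $n$ in the interior of $\mathcal U$ and $\frac12L^{-p}<\ell<1$.
- (b) For all $\tau\ge\bar\tau$ and $n\in\mathcal U$, with $L=\log\tau$ and $m(s)=n(s+L)$, we have $\frac12L^{-p}\le H(m)\le1$ and $2L^p/\tau\le\varepsilon_0$.

The Euler scheme converges on the compact interval $[0,\theta(\bar\tau)]$. Hence there is $\eta_0\in(0,1)$ such that, for $\eta<\eta_0$, we have $\ell_k>0$ up to $\bar k=\lfloor\theta(\bar\tau)/\eta\rfloor$, and $b_{\bar k}$ satisfies (a).

*Step 5: all later rounds.* Starting from $\tau_{\bar k}=\bar\tau$, define

$$\tau_{k+1}=\tau_k+\frac\eta{\ell_{k+1}},\qquad L_k=\log\tau_k,\qquad n_k(s)=m_k(s-L_k),\qquad\varepsilon_k=\frac{\eta}{\ell_{k+1}\tau_k}.$$

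By (11) and (22), $n_{k+1}=\Psi_{\varepsilon_k}(n_k)$.

We claim that $n_k\in\mathcal U$ and $\frac12L_k^{-p}\le\ell_k\le1$ for all $k\ge\bar k$. Assume this for one $k$. By (b), the convex combination $\ell_{k+1}$ lies in $[\frac12L_k^{-p},1]$. Therefore $L_{k+1}>L_k$ and $\varepsilon_k\le2L_k^p/\tau_k\le\varepsilon_0$, so $n_{k+1}\in\mathcal U$. This proves the claim, and with it statement 1.

Since $\tau_{k+1}-\tau_k\ge\eta$, we have $\tau_k\to\infty$ and $\varepsilon_k\to0$. Since $\tau_{k+1}=(1+\varepsilon_k)\tau_k$, we have $\sum\varepsilon_k=\infty$. Now (25) gives $n_k\to n_*$, that is,

$$\sigma_i(k)=\mu_i-L_k+o(1).$$

By (10), $b_k(0)-1=(1-\eta)^k(b_0(0)-1)\to0$. Hence $b_k(s)=b_k(0)\prod_i(1-s/\sigma_i(k))\to1$, which is statement 3.

Finally, $\ell_k=b_k(0)/m_k(0)\sim L_k^{-p}$ and $L_{k+1}-L_k\to0$, so $\tau_{k+1}-\tau_k\sim\eta L_k^p$. By the mean value theorem, the increments of $\tau_k/\log^p\tau_k$ tend to $\eta$. Thus $\tau_k\sim\eta kL_k^p$. Taking logarithms gives first $L_k\sim\log k$, and then $L_k=\log(\eta k)+p\log\log k+o(1)$. This is (21).

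The stability claim follows from (6) and Assumption 1. $\blacksquare$

For two natural starting points, the condition on the horizon takes a simple form.

**Corollary 1**: Under Assumptions 1 and 2, for any order $p$, the conclusions of Proposition 2 hold:

1. for every $T>0$, if $a_0(s)=Ks^p$ with $K>0$;
2. for all but countably many ratios $T/T_0$, if $a_0$ is the flat predictor with horizon $T_0$.

**Proof**: Dividing all roots in Definition 2 by a positive number multiplies the exceptional horizons by that number. Together with Lemma 3, this gives part 2. The roots of $Ks^p$ are unchanged by this operation, so its exceptional set is invariant under scaling. Being at most countable, it is empty. $\blacksquare$

The flat coordinates appear in neither (3) nor (4). Near an equilibrium, they need not be known.

**Corollary 2**: Let $M=1$ and $r=0$. Let $f,h$ be smooth and vanish at the origin, and let their linearization $(A,B,C)$ have relative degree $N$. Let $g_0(x,u)$ be any smooth function with

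$$g_0(0,0)=0,\qquad CA^{N-1}B\cdot\frac{\partial g_0}{\partial u}(0,0)>0.$$

Then, for all but countably many $T$, every $\alpha>0$ and every sufficiently small $\eta$, each $g_k$ is defined near the origin. The origin is locally exponentially stable in every sufficiently late round, and the poles other than $-\alpha$ satisfy (21) with $p=N$. The neighborhoods may depend on $k$.

**Proof**: In the coordinates $Cx,\dots,CA^{N-1}x$ and $CA^Nx+CA^{N-1}Bu$, the linearized plant is a chain of order $N$. The linear part of $g_0$ is $a_0(D)y$, with positive leading coefficient.

Suppose that $g_k$ is smooth near the origin, vanishes there, and has $\partial g_k/\partial u\ne0$ there. The origin is then an equilibrium of (1)-(2), and the linearized loop is the loop formed from the linear parts of $f$ and $g_k$. So $\mathcal Pg_k$ is smooth near the origin and vanishes there. By the variational equation and Lemma 1, its linear part is $\pi_{a_k}(D)y$.

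The linear parts therefore follow (7). Statement 1 of Proposition 2 continues the induction, and statement 2 gives stability by linearization. $\blacksquare$

For regulation, $\pi_a$ can be computed from $p+1$ experiments of duration $T$, started from fixed linearly independent vectors $(y,\dots,y^{(p)})$. Zero-mean noise in the measured final outputs produces a zero-mean error in $\pi_a$.

**Corollary 3**: In the setting of Proposition 2 with $r=\beta=0$, replace $\pi_{a_k}$ in (7) by $\pi_{a_k}+\nu_k$. Suppose that, conditionally on the past, $\nu_k$ is a polynomial of degree at most $p$ with zero mean and uniformly bounded second moment. For every $\gamma>0$ there are $\theta,C>0$, independent of $\eta$, such that the following holds with probability at least $1-C\eta$. The rounds up to $k=\lfloor\theta/\eta\rfloor$ are well defined, and all roots of $a_k$ have real part less than $-\gamma$.

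**Proof**: By Proposition 1 and Step 2, the solution of (24) has the required roots at some time $\theta$. Set $\nu_j=0$ once a leading coefficient fails to be positive. For $\delta>0$, Doob's inequality gives

$$\max_{k\le\theta/\eta}\Big\|\eta\sum_{j<k}\nu_j\Big\|\le\delta$$

with probability at least $1-C'\eta/\delta^2$. On this event, if $\delta$ and $\eta$ are small, the discrete Gronwall inequality keeps the iterates within $O(\delta+\eta)$ of the solution of (24) on $[0,\theta]$. Fix a sufficiently small $\delta$, and enlarge $C$ to cover the remaining values of $\eta$. $\blacksquare$

## V. Tracking Control of the Actual Output

We now show that retraining also closes the gap between the prediction and the output.

**Proposition 3**: In the setting of Proposition 2, suppose that

$$\Omega T<\frac\pi2,\qquad 0<\eta<\min\big(\eta_0,\;2e^{-\alpha T}\cos\Omega T\big).$$

Then $\rho_0:=|1-\eta e^{\alpha T}e^{i\Omega T}|<1$. For every $\rho\in(\rho_0,1)$ there is $C$ such that, in every sufficiently late round $k$ and from every initial condition, $(x(t),u(t))$ is bounded and

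$$\limsup_{t\to\infty}\|y(t)-r(t)\|\le C\rho^k.\tag{26}$$

Moreover, uniformly in $t$ and on compact sets of $(x,u)$,

$$g_k\to r(t+T)+e^{-\alpha T}\big(h(x)-r(t)\big),\qquad\mathcal Pg_k-g_k\to0.\tag{27}$$

**Proof**: The spectrum of $D$ on the complexification of $\mathcal B_\Omega$ is $i[-\Omega,\Omega]$. Indeed, these points are eigenvalues. For any other $\lambda$, the resolvent is convolution with a Schwartz function whose Fourier transform equals $1/(\lambda-i\omega)$ near $[-\Omega,\Omega]$.

For large $k$, $a_k$ is Hurwitz, so $a_k(D)$ is invertible on $\mathcal B_\Omega$. Define

$$\xi_k=e^{TD}r-\beta_k,\qquad y_k=a_k(D)^{-1}\xi_k,\qquad E_k=r-y_k.$$

The function $y_k$ solves (6). Every other solution converges to it exponentially, together with its derivatives. Hence $(z,v)$ and $(x,u)$ are bounded, and $\limsup_t|y-r|\le\|E_k\|_\infty$.

Lemma 1, applied along the solution $y_k$, gives $\beta_k^+=e^{TD}y_k-\pi_{a_k}(D)y_k$. Therefore

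$$
\begin{aligned}
\xi_{k+1}&=(1-\eta)\xi_k+\eta\big(e^{TD}r-\beta_k^+\big)\\
&=(1-\eta)a_k(D)y_k+\eta\,\pi_{a_k}(D)y_k+\eta e^{TD}E_k\\
&=a_{k+1}(D)y_k+\eta e^{TD}E_k.
\end{aligned}
$$

Applying $a_{k+1}(D)^{-1}$ yields the exact recursion

$$E_{k+1}=\big(I-\eta\,a_{k+1}(D)^{-1}e^{TD}\big)E_k.\tag{28}$$

By Proposition 2, the operators in (28) converge in norm to $I-\eta e^{\alpha T}e^{TD}$. By the spectral mapping theorem, this limit has spectral radius

$$\max_{|\omega|\le\Omega}|1-\eta e^{\alpha T}e^{i\omega T}|=\rho_0,$$

and $\rho_0^2=1-\eta e^{\alpha T}(2\cos\Omega T-\eta e^{\alpha T})<1$. In a suitable equivalent norm the limit has norm less than $\rho$, and so do the operators in (28) for large $k$. This proves (26).

Finally, $\beta_k=e^{TD}r-a_k(D)y_k\to e^{TD}r-e^{-\alpha T}r$. This gives the first limit in (27). The second follows from $\mathcal Pg_k-g_k=(g_{k+1}-g_k)/\eta$. $\blacksquare$

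The constant $\pi/2$ marks a real instability. Suppose that $\cos\omega T\le0$ for some $\omega\le\Omega$. By (28), each round multiplies an error of frequency $\omega$ by a factor whose modulus tends to $|1-\eta e^{\alpha T}e^{i\omega T}|>1$. A sinusoidal error of this frequency, present in a sufficiently late round, grows geometrically however small $\eta$ is.

The limit in (27) is the exact prediction for an error obeying $\dot e=-\alpha e$. It does not depend on $u$, so it cannot itself be used in (2). The Newton Jacobian tends to zero like $(\log k)^{-p}$, and the feedback gains grow without bound. In practice one would stop retraining once the required accuracy is reached.

## VI. Examples

The two plants of [1] can be worked out by hand.

### A. Inverted Pendulum

At the upright position, the pendulum of [1] linearizes to $\ddot y=\omega_0^2y+b_0u$ with $b_0>0$. Take $g_0=u$, which uses none of the physical parameters. The roots of $a_0$ are $\pm\omega_0$, so the initial loop is unstable. Since $\Theta_{a_0}(T)=2\cosh\omega_0T\ne0$, no horizon is exceptional, and Corollary 2 applies for every $T$.

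Along the retraining flow, the conservation law is

$$e^{-T\lambda_1}+e^{-T\lambda_2}=2\cosh\omega_0T.$$

Real poles are thus bounded below, so by Proposition 1 they must become complex. Writing $T\lambda=-\kappa\pm i\vartheta$, they then lie on the curve $e^\kappa\cos\vartheta=\cosh\omega_0T$ with $0<\vartheta<\pi/2$. Hence $\vartheta\to\pi/2$, and (14) gives $\mu_{1,2}=\log\pi\pm i\pi/2$. For small $\eta$,

$$T\lambda_{1,2}(k)=\log\pi-\alpha T-\log(\eta k)-2\log\log k\pm\frac{i\pi}2+o(1).$$

### B. Kinematic Bicycle

The flat system of the bicycle consists of two double integrators. The flat predictor has $T\lambda=-1\pm i$, so $\Theta_{a_0}(T)=2e\cos1\ne0$, and it is an admissible starting point.

The reference used in [1] has bandwidth $\Omega=0.1$. For the three horizons tested there, $T=0.5$, $5$ and $10$, we have $\Omega T\le1<\pi/2$. The simulations of [1] show an error that grows with $T$. By Proposition 3, retraining with small $\eta$ drives the asymptotic error of the flat system to zero for all three horizons. The bicycle satisfies Assumption 1 only locally, so this conclusion transfers to the vehicle only along trajectories with nonzero speed and unsaturated inputs.

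## VII. Conclusions

We analyzed the drift-compensated Newton-Raphson Controller when its predictor is retrained on its own closed loop. Under Assumptions 1 and 2, with a non-exceptional horizon and a small learning rate, retraining stabilizes integrator chains of every order, even from a destabilizing start. For a repeated reference of bandwidth below $\pi/(2T)$, it also drives the asymptotic error of the actual output to zero.

The threshold $\eta_0$ is not explicit. For $p\ge3$ we have not decided whether the particular ratio $T/T_0=1$ in Corollary 1 is exceptional. Plants with zeros, predictors that couple different chains, and input constraints remain to be studied.
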